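# When Are Random Sets Optimal for Fooling Bohr Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A random subset of $\mathbb{Z}_N$ of size $O(d\log N/\varepsilon^2)$ has $\varepsilon$-discrepancy on all rank $d$ Bohr sets. Akavia (COLT 2010) asked whether explicit sets can match this size. We study whether any set, explicit or not, can be smaller.

1. Let $\varepsilon$ be below an absolute constant and let $N\ge(d/\varepsilon)^{200}$. For any fixed $a>0$ and all $d\ge\ln^a(1/\varepsilon)$, the optimal size is $\Theta(d\log N/\varepsilon^2)$. This avoids the $\log(1/\varepsilon)$ loss in the classical lower bound for small biased sets.
2. Some condition on the rank is necessary. For $\varepsilon=N^{-\theta}$ with a small fixed $\theta>0$, large $N$, and $d\le\ln\ln N$, there are sets of size $\varepsilon^{-2}(\log\log N)^{O(d)}$.

For such polynomially small $\varepsilon$, we show that the factor $\log N$ in the optimal size appears at rank $(\log\log N)^{1\pm o(1)}$. Our main tool is a restriction lemma. It shrinks the support of a distribution by a factor $\Omega(s)$ and divides the exponent in its tail bounds by $s$, while its error grows only by a constant factor.

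## 1 Introduction

Small sets that look uniform to arithmetic tests are a standard means of derandomization. Razborov, Szemerédi and Wigderson [RSW93] constructed such sets for arithmetic progressions in $\mathbb{Z}_N$. Akavia [Aka10] extended this to Bohr sets, and used the extension in a deterministic sparse Fourier algorithm.

Following [Aka10], a *rank $d$ Bohr set* is a set
$$B=\{x\in\mathbb{Z}_N \mid \alpha_ix \bmod N\in[a_i..b_i]\ \text{ for } i=1,\dots,d\},$$
where $\alpha_i\in\mathbb{Z}_N$ and $0\le a_i\le b_i<N$. A set $A$ has *$\varepsilon$-discrepancy* on $B$ if $\big||A\cap B|/|A|-|B|/N\big|<\varepsilon$. Let $m(N,d,\varepsilon)$ be the least size of a set with $\varepsilon$-discrepancy on all rank $d$ Bohr sets.

The explicit sets of [Aka10] have size $\mathrm{poly}((\ln N)^d,1/\varepsilon)$. Since there are at most $N^{3d}$ Bohr sets, random sampling gives
$$m(N,d,\varepsilon)=O(d\ln N/\varepsilon^2).\tag{1}$$
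Matching (1) explicitly is posed as an open problem in [Aka10]. We ask whether (1) is the right target.

### 1.1 Main Result: A Matching Lower Bound

We show that (1) is optimal as soon as the rank is a small power of $\log(1/\varepsilon)$.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$, $d\ge1$ and $N\ge(d/\varepsilon)^{200}$. Denote $\ell=\ln(1/\varepsilon)$.*

1. *For every fixed $a>0$, if $d\ge\ell^a$ then $m(N,d,\varepsilon)=\Theta_a(d\ln N/\varepsilon^2)$.*
2. *For every $\gamma>0$ there is a $K$ such that if $d\ge K\ln\ell$ then $m(N,d,\varepsilon)=\Omega_\gamma\big(d\ln N/(\varepsilon^2\ell^\gamma)\big)$.*
3. *For every $d$, $m(N,d,\varepsilon)=\Omega\big(d\ln N/(\varepsilon^2\ell)\big)$.*

**Remarks.** (i) The modulus need not be prime. (ii) The lower bounds hold for the support of any probability distribution, so positive weights do not help. (iii) For $\varepsilon=1/\mathrm{poly}(\log N)$, the range in which the algorithm of [Aka10] is efficient, Part 1 applies from rank $(\log\log N)^a$ on.

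### 1.2 Beating Random Sets at Small Rank

Part 1 of Theorem 1 is false without a condition on $d$.

The construction showing this also applies to the second target in [Aka10], which is size $O(\log N/\varepsilon^2)$ for approximating a given arithmetic progression $P$. Here $A$ *$\varepsilon$-approximates* $P$ if $|\mathbb{E}_{x\in A}\chi(x)-\mathbb{E}_{x\in P}\chi(x)|<\varepsilon$ for every character $\chi$ of $\mathbb{Z}_N$.

**Theorem 2.** *Fix $0<\theta\le1/6$.*

1. *If $N$ is sufficiently large, $N^{-1/5}\le\varepsilon\le N^{-\theta}$ and $d\le\ln\ln N$, then*
$$m(N,d,\varepsilon)\le\varepsilon^{-2}(\ln\ln N)^{3(d+2+1/\theta)}.$$
2. *If $M$ is sufficiently large and $M^{-1/6}\le\varepsilon\le M^{-\theta}$, then every arithmetic progression of $M$ distinct terms in $\mathbb{Z}_N$ is $\varepsilon$-approximated by a subset of size $\varepsilon^{-2}(\ln\ln M)^{O(1/\theta)}$.*

These sets come from a randomized construction. Together, the two theorems locate the rank at which the factor $\ln N$ becomes necessary.

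**Corollary 3.** *Fix $0<\theta<1/200$. Let $\varepsilon=N^{-\theta}$, $d=N^{o(1)}$ and $N\to\infty$. Then*
$$\varepsilon^2\, m(N,d,\varepsilon)=\begin{cases}(\ln N)^{o(1)}&\text{if } d=o(\ln\ln N/\ln\ln\ln N),\\ d\,(\ln N)^{1-o(1)}&\text{if } d/\ln\ln N\to\infty.\end{cases}$$

**Remarks and comparison to prior works.**

1. The best earlier lower bound we know of is $\Omega(\ln N/(\varepsilon^2\ell))$. It holds because small discrepancy implies small bias [RSW93], and small biased sets obey Alon's rank bound [Alo09]. Over the Boolean cube, the same factor $\ell$ separates the classical upper and lower bounds for small biased sets [AGHP92]. Theorem 1 gains a factor $d$ at every rank in its range, and Part 1 also removes the factor $\ell$.

2. For axis-parallel boxes in $[0,1]^d$, the analogue of (1) is $O(d/\varepsilon^2)$ [HNWW01]. Hinrichs [Hin04] proved a lower bound of $\Omega(d/\varepsilon)$, and Dick [Dic26] showed that the polynomial exponents in the upper bound are optimal. There the coordinates are fixed. The factor $\ln N$ in our problem comes from the choice of multipliers.

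3. For special moduli and polynomially small $\varepsilon$, Katz's estimate [Kat89] gives $\varepsilon$-biased sets of size $O(1/\varepsilon^2)$. Converting bias to discrepancy as in [Aka10] multiplies this size by $(4\ln N)^{2d}$, which is worse than (1) already for $d=1$. (The sizes linear in $1/\varepsilon$ quoted in the remarks of [Aka10] cannot hold in this range, by Parseval's identity.)

4. Theorem 2 uses lines with directions on the moment curve, as in [HW81, AGHP92]. Du and Dick [DD26], following work of Dick and Pillichshammer, shift such lines randomly and bound their discrepancy on boxes by a variance computation and Bernstein's inequality. We use both of these steps. Their discrepancy bound contains the logarithm of the number of tests as a factor. We avoid this factor by sandwiching and truncation.

### 1.3 Paper Organization

Section 2 outlines the proofs and Section 3 contains preliminaries. We prove the lower bound in Section 4 and give the construction in Section 5. Section 6 lists what remains open.

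## 2 Proof Overview

Theorem 1 follows from a tradeoff in which $r$ rounds, each using rank $s$, recover a factor $s^r$ of the loss $\ell$.

**Theorem 4 (Tradeoff).** *There are absolute constants $C\ge2$ and $\varepsilon_0>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, $d\ge1$, $N\ge(d/\varepsilon)^{200}$ and $\ell=\ln(1/\varepsilon)$. Let $r\ge0$ and $s\ge2$ be integers with $rs\le d/2$ and $s^r\le\ell$. Suppose a distribution $\mu$ on $m$ points of $\mathbb{Z}_N$ satisfies $\big|\mu(B)-|B|/N\big|\le\varepsilon$ for all rank $d$ Bohr sets $B$. Then*
$$m\ \ge\ C^{-(r+1)}\cdot\frac{s^r}{\ell}\cdot\frac{d\ln N}{\varepsilon^2}.$$

**Where the loss comes from.** For a distribution on $n\ge k$ points, the bias at a random character has $L^{2k}$ norm $\Omega(\sqrt{k/n})$. This is the argument of Welch [Wel74], and is close to that of [Alo09]. The trivial character alone contributes $1/N$ to the $2k$-th moment. So the argument is useful only while $\varepsilon^{2k}\ge1/N$, that is, for $k=O(\ln N/\ell)$.

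**Restricting to a slab.** We keep this value of $k$ and decrease $n$. A *slab* is a set $\{x\mid \alpha x\bmod N<N/s\}$. Restricting a distribution to a random slab shrinks its support by a factor of about $s$.

Suppose that, with probability $P$, a random test receives too little mass inside a random slab. By the convexity argument of Kővári, Sós and Turán [KST54], it receives too little mass inside each of $s$ independent slabs with probability at least $P^s$. When we delete these slabs from the test, the deficits add up to an excess on what remains. Deleting a slab costs one unit of rank.

Hence failure probability $e^{-L}$ for the original distribution gives failure probability about $e^{-L/s}$ after restriction, on tests whose rank is smaller by $s$. We start from $L=\Theta(\ln N)$, and the moment argument needs only $L=\Theta(\ln N/\ell)$. We can therefore shrink the support by about $\ell$ before applying it.

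The first restriction is special. It uses the hypothesis for *all* Bohr sets, and gains the factor $d$ with no loss in $L$. The general plan of finding one random test on which many samples fail comes from the lower bounds for samplers and extractors [CEG95, RT00].

**The construction.** We take $p$ randomly shifted lines in $\mathbb{F}_p^n$ and read their points as base $p$ integers modulo $N$. Each nonzero frequency affects fewer than $n$ lines. We sandwich each Bohr set between functions of small Fourier $L_1$ norm, but only to accuracy about $1/(d\ln N)$, which is far coarser than $\varepsilon$. The sandwiching functions are fooled for every choice of shifts, and the random shifts handle the remainder.

## 3 Preliminaries

**Notations.** Denote $e(u)=e^{2\pi iu}$, and let $\{u\}$ be the fractional part of $u$. We identify sets with their indicator functions. For a measure $\rho$ we write $\rho(f)=\sum_x\rho(x)f(x)$. The uniform distribution on $\mathbb{Z}_N$ is $U$.

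For intervals $J_i\subseteq[0,1)$ and $d'\le d$, the set $\{x\mid\{\alpha_ix/N\}\in J_i \text{ for all } i\le d'\}$ is either empty or a rank $d$ Bohr set.

Fourier coefficients are $\widehat f(\chi)=\mathbb{E}_x f(x)\overline{\chi(x)}$, and $L_1(\widehat f)=\sum_\chi|\widehat f(\chi)|$. We have $L_1(\widehat{fg})\le L_1(\widehat f)L_1(\widehat g)$.

### 3.1 Two Classical Inequalities

**Fact 1 (Erdős–Turán–Koksma; see [DT97]).** *Let $z$ be a uniformly chosen term of a finite sequence in $[0,1)^2$. For all intervals $J,J'\subseteq[0,1)$ and integers $H\ge1$,*
$$\big|\Pr[z\in J\times J']-|J||J'|\big|=O\Big(\frac1H+\sum_{h\in\mathbb{Z}^2,\ 0<\|h\|_\infty\le H}|\mathbb{E}\,e(h\cdot z)|\Big).$$

**Fact 2 (Bernstein).** *If $Z_i\in[0,\eta]$ are independent and $\sum_i\mathrm{Var}\,Z_i\le V$, then*
$$\Pr\Big[\Big|\sum_i(Z_i-\mathbb{E}Z_i)\Big|>a\Big]\le2\exp\Big(-\frac{a^2}{2V+2\eta a/3}\Big).$$

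### 3.2 Small Random Variables

**Definition 5.** Let $\varepsilon,L,\eta>0$. A real random variable $Y\le1$ is *$(\varepsilon,L,\eta)$-small* if $\Pr[Y>t\varepsilon]\le e^{-tL}+\eta$ for all integers $t\ge1$.

Such a variable is also $(a\varepsilon,aL,\eta)$-small for every positive integer $a$.

**Proposition 6.**

1. *Let $Y$ be $(\varepsilon,L,\eta)$-small with $L\ge1$. If $\eta\le\varepsilon$, then $\mathbb{E}Y_+\le3\varepsilon$. If $\eta\le\varepsilon e^{-L}$, then $\mathbb{E}[Y\mid\mathcal{E}]\le4\varepsilon$ for every event $\mathcal E$ of probability at least $e^{-L}$.*
2. *Let $\omega,\omega'$ be independent, and let $Y(\omega,\omega')$ be $(\varepsilon,2L,\eta)$-small with $L\ge4$. With probability at least $3/4$ over $\omega'$, the variable $Y(\cdot,\omega')$ is $(\varepsilon,L,20\eta)$-small.*

**Proof:** Both claims in Part 1 follow from
$$\mathbb{E}(Y-\varepsilon)_+\le\varepsilon\sum_{t\ge1}e^{-tL}+\eta\le2\varepsilon e^{-L}+\eta,$$
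which is obtained by integrating the tail bound up to $1$.

For Part 2, let $T$ be the least positive integer with $e^{-2TL}\le\eta$. For $t<T$ we have $\Pr[Y>t\varepsilon]\le2e^{-2tL}$. By Markov's inequality, $\Pr[Y>t\varepsilon\mid\omega']$ exceeds $e^{-tL}$ with probability at most $2e^{-tL}$. Likewise, $\Pr[Y>T\varepsilon\mid\omega']$ exceeds $20\eta$ with probability at most $1/10$, and this handles all $t\ge T$. The failure probabilities sum to less than $1/4$. ■

## 4 The Lower Bound

### 4.1 Proofs of Theorems 1 and 4

We first choose the parameters in the tradeoff.

**Proof of Theorem 1:** Part 3 is Theorem 4 with $r=0$.

For Part 1, the upper bound is (1). Take $r=\lceil2/a\rceil$ and $s=\lfloor\ell^{1/r}\rfloor$. If $\ell$ is large in terms of $a$, then $s\ge2$, $rs\le\ell^a/2\le d/2$, and $2^{-r}\ell\le s^r\le\ell$. Theorem 4 then gives the lower bound. If $\ell$ is bounded in terms of $a$, use Part 3.

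For Part 2, take $s=\lceil C^{1/\gamma}\rceil$, $r=\lfloor\ln\ell/\ln s\rfloor$ and $K=2s/\ln s$. Then $rs\le d/2$, $\ell/s\le s^r\le\ell$, and $C^r\le\ell^\gamma$. ■

The proof of Theorem 4 uses the following notions.

- For an integer $s\ge2$, an *$s$-slab* is a set $E_\alpha=\{x\mid\{\alpha x/N\}<1/s\}$. It is a *uniform* slab when $\alpha$ is uniform in $\mathbb{Z}_N$.
- A *test* is a random pair $(\Phi,v)$ with $\Phi\colon\mathbb{Z}_N\to[0,1]$ and $v\in[0,1]$. Its two *sides* are $(\Phi,v)$ and $(1-\Phi,1-v)$.
- A distribution $\rho$ *$(\varepsilon,L,\eta)$-passes* the test if $|\rho(\Phi)-v|$ is $(\varepsilon,L,\eta)$-small.

Fix $s$. The test $T_0$ has $\Phi(x)=\sin^2(\pi\beta x/N)$ for a uniform $\beta\in\mathbb{Z}_N$, and $v=1/2$. To sample $T_{i+1}$, sample $T_i$ and choose one of its sides $(\Psi,v)$ uniformly. Independently, choose a uniform $j\in[0..s]$ and uniform $s$-slabs $E^1,\dots,E^j$. Output
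$$\Big(\Psi\prod_{h=1}^j(1-E^h),\ \ v\,(1-1/s)^j\Big).$$

Let $C_0=53\cdot2400$. The next three lemmas are proved in Sections 4.2–4.4.

**Lemma 7 (First restriction).** *Assume the hypotheses of Theorem 4, with $d\ge6$. For every $L\ge4$, some distribution on at most $32m/d$ points $\big(C_0(r+2)\varepsilon,\,L,\,60N^{-1/16}\big)$-passes $T_r$.*

**Lemma 8 (Restriction lemma).** *Let $L\ge4s$, $\varepsilon<1/C_0$ and $3s\eta\le\varepsilon e^{-L}$. If a distribution on at most $n$ points $(\varepsilon,L,\eta)$-passes $T_{i+1}$, then some distribution on at most $8n/s$ points $(C_0\varepsilon,\,L/s,\,240s\eta)$-passes $T_i$.*

**Lemma 9 (Moment bound).** *Let $k\ge1$ be an integer and let $\varepsilon\le1/10$. A distribution that $(\varepsilon,4k,\varepsilon^{2k})$-passes $T_0$ has at least $k/(100\varepsilon^2)$ points in its support.*

**Proof of Theorem 4:** Let $k=\lfloor\ln N/(200\ell)\rfloor$. Then $k\ge1$, $k\ge\ln N/(400\ell)$, and $\varepsilon^{2k}\ge N^{-1/100}$.

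Suppose first that $d\le5$, so that $ds^r\le10$. The function $\sin^2(\pi u)$ on $[0,1)$ is an average of indicators of intervals, namely its superlevel sets. Hence the error of $\mu$ on $T_0$ is at most $\varepsilon$ unless $\beta=0$, which has probability $1/N\le\varepsilon^{2k}$. Lemma 9 gives the theorem.

Now let $d\ge6$. For $0\le i\le r$ denote
$$\varepsilon^{(i)}=C_0^{i+1}(r+2)\varepsilon,\qquad L^{(i)}=4ks^{r-i},\qquad\eta^{(i)}=60(240s)^iN^{-1/16}.$$
Since $2^r\le s^r\le\ell$ and $N\ge\varepsilon^{-200}$, for a sufficiently small $\varepsilon_0$ we have
$$\varepsilon^{(r)}\le\varepsilon\ell^{O(1)}<\frac1{C_0},\qquad L^{(0)}\le\frac{\ln N}{50},\qquad\eta^{(r)}\le60\ell^9N^{-1/16}\le\varepsilon N^{-1/50}.$$
For $i<r$ it follows that $L^{(i)}\ge4s$ and $3s\eta^{(i)}\le\eta^{(r)}\le\varepsilon^{(i)}e^{-L^{(i)}}$.

We may therefore apply Lemma 7 with $L=L^{(0)}$, and then Lemma 8 $r$ times. The result is a distribution on at most $(32m/d)(8/s)^r$ points that $(\varepsilon^{(r)},4k,\eta^{(r)})$-passes $T_0$. As $\eta^{(r)}\le\varepsilon^{2k}\le(\varepsilon^{(r)})^{2k}$, Lemma 9 yields
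$$\frac{32m}{d}\Big(\frac8s\Big)^r\ \ge\ \frac{k}{100\,C_0^{2r+2}(r+2)^2\varepsilon^2}.$$
Substituting $k\ge\ln N/(400\ell)$ completes the proof. ■

### 4.2 The Restriction Lemma

Points of small additive order can lie in a uniform $s$-slab too often, and we discard those that do. Let $q(x)=\Pr_\alpha[x\in E_\alpha]$. If $x$ has order $h$, then $q(x)=\lceil h/s\rceil/h\ge1/s$.

For a distribution $\rho$, let $\rho^\circ$ be its restriction, without normalization, to $\{x\mid q(x)\le2/s\}$. Denote $\iota=\rho(\min\{1,sq-1\})$. For independent uniform $s$-slabs $E,E^1,\dots,E^s$,
$$\rho^\circ(\mathbb{Z}_N)\ge1-\iota,\qquad\mathbb{E}[s\rho^\circ(E)]\le1+\iota,\tag{2}$$
$$\mathbb{E}\,\rho\Big(\prod_{h=1}^s(1-E^h)\Big)=\rho\big((1-q)^s\big)\le(1-1/s)^s-\iota/8.\tag{3}$$
Equation (2) is immediate from the definitions. For (3), put $u=sq-1\ge0$ and use
$$(1-q)^s\le(1-1/s)^se^{-u},\qquad(1-1/s)^s\ge\tfrac14,\qquad1-e^{-u}\ge\tfrac12\min\{1,u\}.$$

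The *deficit* of a slab $E$ on a pair $(\Psi,v)$ is $v-s\rho^\circ(\Psi E)$. For a test and an independent uniform slab, let $D$ be the larger of the deficits on the two sides of the test.

We show that deficits add up when slabs are deleted.

**Lemma 10.** *Fix a distribution $\rho$, a pair $(\Psi,v)$, an integer $1\le j\le s$ and $\Delta\ge0$. Let $E^1,\dots,E^j$ be independent samples from any distribution on $s$-slabs whose deficit on $(\Psi,v)$ is at least $\Delta$. Then*
$$\frac{j\Delta}{es}\ \le\ \Big[\mathbb{E}\,\rho\Big(\Psi\prod_{h=1}^j(1-E^h)\Big)-v(1-1/s)^j\Big]+|\rho(\Psi)-v|+\iota.$$

**Proof:** Let $f(x)=\Pr[x\in E^1]$, so that $s\rho^\circ(\Psi f)\le v-\Delta$. Denote
$$a=(1-1/s)^j,\qquad b=(j/s)(1-1/s)^{j-1}.$$
These are two probabilities of a binomial distribution, so $a+b\le1$. Also $b\ge j/(es)$.

The convex function $(1-f)^j$ lies above its tangent at $f=1/s$, that is, $(1-f)^j\ge a+b(1-sf)$. Thus the expectation in the statement is at least
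$$\rho^\circ\big(\Psi(1-f)^j\big)\ge(a+b)\rho^\circ(\Psi)-b(v-\Delta)=av+b\Delta+(a+b)\big(\rho^\circ(\Psi)-v\big).$$
By (2), $|\rho^\circ(\Psi)-v|\le|\rho(\Psi)-v|+\iota$, and the lemma follows. ■

We next show that a bound on deficits suffices for finding a good restriction. No bound on excesses is needed, because a test has two sides.

**Lemma 11.** *Let $\rho$ be a distribution on at most $n$ points, and let $T$ be a test. Suppose that $\iota\le\varepsilon$ and that $D$ is $(\varepsilon,2L,\eta)$-small, where $L\ge4$ and $\eta\le\varepsilon<1/52$. Then some distribution on at most $8n/s$ points $(53\varepsilon,L,20\eta)$-passes $T$.*

**Proof:** Let $S=s\rho^\circ(E)$. The two deficits sum to $1-S$. So $\mathbb{E}(1-S)_+\le2\,\mathbb{E}D_+\le6\varepsilon$ by Proposition 6. With (2), this gives
$$\mathbb{E}|S-1|=\mathbb{E}(S-1)+2\,\mathbb{E}(1-S)_+\le13\varepsilon.$$
The expected number of support points of $\rho^\circ$ in $E$ is at most $2n/s$. By Markov's inequality and Proposition 6, each of the following holds with probability at least $3/4$ over $E$:

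- $|S-1|\le52\varepsilon$;
- $E$ contains at most $8n/s$ support points of $\rho^\circ$;
- conditioned on $E$, the variable $D$ is $(\varepsilon,L,20\eta)$-small.

Fix a slab with all three properties. As $S>0$, we can define a distribution $\rho'$ by $\rho'(f)=s\rho^\circ(fE)/S$. For either side $(\Psi,v)$ of the test,
$$v-\rho'(\Psi)=\big(v-s\rho^\circ(\Psi E)\big)+(S-1)\rho'(\Psi)\le D+52\varepsilon.$$
The left-hand sides for the two sides are negatives of each other. So the error of $\rho'$ is at most $D+52\varepsilon$, and it exceeds $53t\varepsilon$ only if $D>t\varepsilon$. ■

**Proof of Lemma 8:** Let $\rho$ be the given distribution. Fix one of the two sides, and let $(\Psi,v)$ be that side of a sample of $T_i$. For independent uniform $s$-slabs $E^1,\dots,E^s$ and $0\le j\le s$, denote
$$Y_j=\Big|\rho\Big(\Psi\prod_{h=1}^j(1-E^h)\Big)-v(1-1/s)^j\Big|.$$
The test $T_{i+1}$ chooses this side and this $j$ with probability $1/(2s+2)$. Since $2s+2\le3s\le e^{L/2}$, each $Y_j$ is $(\varepsilon,L/2,3s\eta)$-small. Hence it is $(\varepsilon',L,\eta')$-small for $\varepsilon'=2\varepsilon$ and $\eta'=3s\eta$. By Proposition 6,
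$$\mathbb{E}[Y_j\mid\mathcal{E}]\le4\varepsilon'\quad\text{whenever }\Pr[\mathcal{E}]\ge e^{-L}.\tag{4}$$

Apply (4) to $Y_s$ without conditioning, and add over the two sides. The left-hand side of (3) is then at least $(1-1/s)^s-8\varepsilon'$. So $\iota\le64\varepsilon'$.

For an integer $t\ge1$, let $P_t$ be the probability that $E^1$ has deficit above $200t\varepsilon'$ on $(\Psi,v)$. We claim that
$$P_t\le e^{-tL/(2s)}+2\eta'.\tag{5}$$

*Case $t\le s$.* Let $j=\lceil s/t\rceil$, so that $j\le s$ and $s/t\le j\le2s/t$. Let $\mathcal{E}$ be the event that all of $E^1,\dots,E^j$ have deficit above $200t\varepsilon'$. These $j$ events are independent and equally likely given $(\Psi,v)$. By Jensen's inequality, $\Pr[\mathcal{E}]\ge P_t^j$. If (5) fails, this is at least $e^{-L}$.

Given $(\Psi,v)$ and $\mathcal{E}$, the slabs $E^1,\dots,E^j$ are still independent and identically distributed. Apply Lemma 10, and average over $(\Psi,v)$ conditioned on $\mathcal{E}$. By (4),
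$$200\varepsilon'/e\le\mathbb{E}[Y_j\mid\mathcal{E}]+\mathbb{E}[Y_0\mid\mathcal{E}]+\iota\le72\varepsilon'.$$
This is a contradiction, since $200/e>73$.

*Case $t>s$.* Suppose $E^1$ has deficit above $200t\varepsilon'$. Lemma 10, applied to this single slab with $j=1$, gives
$$Y_0+Y_1\ge(73t/s-64)\varepsilon'>9(t/s)\varepsilon'.$$
So one of $Y_0,Y_1$ exceeds $2\lceil t/s\rceil\varepsilon'$. Hence $P_t\le2e^{-2tL/s}+2\eta'$, which implies (5).

Now use (5) with $6t$ in place of $t$, and take a union bound over the two sides:
$$\Pr[D>2400t\varepsilon]\le2e^{-3tL/s}+4\eta'\le e^{-2tL/s}+12s\eta.$$
Lemma 11, with parameters $2400\varepsilon$, $L/s$ and $12s\eta$, completes the proof. ■

### 4.3 The First Restriction

We first show that Bohr sets with random multipliers have about the expected density. For $x,y\in\mathbb{Z}_N$, denote
$$\kappa(x,y)=\sup_{J,J'}\Big|\Pr_\alpha\big[\{\alpha x/N\}\in J,\ \{\alpha y/N\}\in J'\big]-|J||J'|\Big|,$$
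where $J,J'$ range over intervals in $[0,1)$. Let $\kappa$ be the average of $\kappa(x,y)$ over all $x,y$.

**Proposition 12.**

1. *$\kappa=O(N^{-1/4})$.*
2. *Fix at most $d$ intervals $J_i\subseteq[0,1)$. Let $B=\{x\mid\{\alpha_ix/N\}\in J_i\text{ for all }i\}$ for independent uniform $\alpha_i$. Then $\mathbb{E}\big|U(B)-\prod_i|J_i|\big|\le\sqrt{3d\kappa}$.*
3. *Let $G\subseteq\mathbb{Z}_N$ have density $g>0$. Let $E^1,\dots,E^s$ be $s$-slabs whose multipliers are independent and uniform in $G$. For every $\Psi\colon\mathbb{Z}_N\to[0,1]$,*
$$\Big|\mathbb{E}\,U\Big(\Psi\prod_{h=1}^s(1-E^h)\Big)-U(\Psi)(1-1/s)^s\Big|\le s\sqrt{3\kappa}/g.$$

**Proof:** For Part 1, let $H=\lfloor N^{1/4}\rfloor$. The average $\mathbb{E}_\alpha e(\alpha(h_1x+h_2y)/N)$ vanishes unless $h_1x+h_2y\equiv0\pmod N$. For $0<\|h\|_\infty\le H$, this congruence holds for a fraction $\gcd(h_1,h_2,N)/N\le H/N$ of the pairs $(x,y)$. So Fact 1 gives $\kappa(x,y)=O(1/H)$ for all but a fraction $9H^3/N$ of the pairs.

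For Part 2, let $V=\prod_i|J_i|$. We have
$$\mathbb{E}\,U(B)^2=\mathbb{E}_{x,y}\prod_i\Pr_\alpha\big[\{\alpha x/N\}\in J_i,\ \{\alpha y/N\}\in J_i\big],$$
which is within $d\kappa$ of $V^2$. Taking $J'=[0,1)$ shows in the same way that $\mathbb{E}\,U(B)$ is within $d\kappa$ of $V$. Hence $\mathbb{E}(U(B)-V)^2\le3d\kappa$.

For Part 3, let $f(x)=\Pr_{\alpha\in G}[x\in E_\alpha]$. Exchanging the roles of points and multipliers gives
$$\big|U\big((E_\alpha-1/s)(E_{\alpha'}-1/s)\big)\big|\le3\kappa(\alpha,\alpha').$$
Averaging over $\alpha,\alpha'\in G$, we get $U((f-1/s)^2)\le3\kappa/g^2$. The expectation in the statement equals $U(\Psi(1-f)^s)$, and $|(1-f)^s-(1-1/s)^s|\le s|f-1/s|$. The claim follows by Cauchy–Schwarz. ■

**Proof of Lemma 7:** Denote $W=r+2$ and $s_0=\lfloor d/2\rfloor-1$. Then $s_0\ge\max\{2,d/4\}$, $W\le d$, and $1+rs+s_0\le d$.

*The form of $T_r$.* Condition on the sides and the numbers $j$ chosen while sampling $(\Phi,v)$ from $T_r$. Then
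$$\Phi(x)=F\big(\{\alpha_1x/N\},\dots,\{\alpha_{d'}x/N\}\big),\qquad v=\int_{[0,1)^{d'}}F,$$
where $d'\le1+rs$ and the $\alpha_i$ are independent and uniform. Moreover, $F$ is a fixed signed mixture of indicators of boxes, of total absolute weight at most $r+1$.

This follows by induction. For $T_0$ the weight is $1$. Passing to $1-F$ adds at most $1$ to the weight. Deleting a slab adds a coordinate with interval $[1/s,1)$ and keeps the weight.

By Proposition 12 and Markov's inequality,
$$\Pr\big[|U(\Phi)-v|>\varepsilon\big]\le W\sqrt{3d\kappa}/\varepsilon\le N^{-1/16}.\tag{6}$$
The last step uses $N\ge(d/\varepsilon)^{200}$ and $\varepsilon\le\varepsilon_0$.

In the rest of the proof, slabs, deficits and $\iota$ refer to the distribution $\mu$ and the parameter $s_0$. For $\Psi\in\{\Phi,1-\Phi\}$ and any $j\le s_0$ slabs, the hypothesis on $\mu$ gives
$$\Big|(\mu-U)\Big(\Psi\prod_{h=1}^j(1-E^h)\Big)\Big|\le W\varepsilon.\tag{7}$$
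Also, when $g\ge N^{-1/16}$, the error in Part 3 of Proposition 12 is $O(dN^{-1/16})\le\varepsilon$.

*Bounding $\iota$.* Use Part 3 with $G=\mathbb{Z}_N$ and $\Psi=1$, together with the hypothesis on $\mu$. The left-hand side of (3) is at least $(1-1/s_0)^{s_0}-2\varepsilon$. So $\iota\le16\varepsilon$.

*Bounding the deficits.* Fix a sample of $T_r$ outside the event in (6), and one of its sides $(\Psi,v)$. Then $|U(\Psi)-v|\le\varepsilon$. Let $G$ be the set of multipliers whose slab has deficit above $40W\varepsilon$ on $(\Psi,v)$.

Suppose $G$ has density at least $N^{-1/16}$. Apply Lemma 10 to $j=s_0$ slabs drawn from $G$. By (7) and Proposition 12,
$$40W\varepsilon/e\le(W+2)\varepsilon+(W+1)\varepsilon+16\varepsilon.$$
This is false for $W\ge2$. So $G$ has density below $N^{-1/16}$.

Together with (6), we get $\Pr[D>40W\varepsilon]\le3N^{-1/16}$. Thus $D$ is $(40W\varepsilon,2L,3N^{-1/16})$-small for every $L$. Since $r\le\log_2\ell$, we have $3N^{-1/16}\le40W\varepsilon<1/52$ for small $\varepsilon_0$. Lemma 11 gives the required distribution, on at most $8m/s_0\le32m/d$ points. ■

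### 4.4 The Moment Bound

**Proof of Lemma 9:** Let $\rho$ be the distribution and $n$ its support size. Let $\sigma(x)=(\rho(x)+\rho(-x))/2$. The error of $\rho$ on $T_0$ is
$$Y=\tfrac12\Big|\sum_x\sigma(x)e(\beta x/N)\Big|.$$
By orthogonality, $\mathbb{E}(2Y)^{2k}$ is the collision probability of a sum of $k$ independent samples from $\sigma$. This sum takes at most $\binom{2n+k-1}{k}$ values. Hence
$$\mathbb{E}(2Y)^{2k}\ge\Big(\frac{k}{e(2n+k)}\Big)^k.$$

On the other hand, integrate the tail bound, using $Y\le1$ and $t+1\le e^t$:
$$\mathbb{E}Y^{2k}\le\varepsilon^{2k}+\sum_{t\ge1}\big((t+1)\varepsilon\big)^{2k}e^{-4kt}+\varepsilon^{2k}\le3\varepsilon^{2k}.$$
Comparing the two bounds gives $2n+k\ge k/(12e\varepsilon^2)\ge k/(33\varepsilon^2)$. As $k\le k/(100\varepsilon^2)$, we conclude that $n\ge k/(100\varepsilon^2)$. ■

## 5 Sets That Beat the Probabilistic Bound

Let $p$ be a prime and $n$ an integer with $p^{n-1}\ge N$. Define $\varphi\colon\mathbb{F}_p^n\to\mathbb{Z}_N$ by
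$$\varphi(z)=\sum_{j=0}^{n-1}z_jp^j\bmod N,\qquad z_j\in[0..p-1].$$
For uniform $z$, each residue has probability within $p^{-n}$ of $1/N$. In particular, each has probability at most $2/N$, and $|\Pr[\varphi(z)\in B]-U(B)|\le1/p$ for every set $B$.

**The construction.** Choose a uniform invertible $n\times n$ matrix $Q$ over $\mathbb{F}_p$, and independent uniform shifts $g_y\in\mathbb{F}_p^n$ for $y\in\mathbb{F}_p$. Let $u_y=Q(1,y,\dots,y^{n-1})^{\top}$. Output
$$A=\{\varphi(g_y+tu_y)\mid y,t\in\mathbb{F}_p\}.$$
For a function $F$ on $\mathbb{F}_p^n$, denote its average on the $y$-th line by $F_y=\mathbb{E}_tF(g_y+tu_y)$.

### 5.1 Proof of Theorem 2

Call $F$ *$(\Lambda,\eta)$-sandwiched* if there are functions $0\le F^-\le F\le F^+\le1$ with $L_1(\widehat{F^\pm})\le\Lambda$ and $\mathbb{E}(F^+-F^-)\le\eta$. We use two lemmas, proved below.

**Lemma 13.** *If $F$ is $(\Lambda,\eta)$-sandwiched and $\Lambda\ge1$, then with probability at least $1-2e^{-1/(3\eta)}$,*
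$$\Big|\frac1p\sum_yF_y-\mathbb{E}F\Big|\le\frac{4n\Lambda}{p}.$$

**Lemma 14.** *There is an absolute constant $C_1\ge2$ such that for every rank $d$ Bohr set $B$ and every $0<\eta<1$, the function $B\circ\varphi$ is $(\Lambda,\eta)$-sandwiched with $\Lambda=(C_1\ln(2dn/\eta))^{d+n}$.*

**Proof of Theorem 2, Part 1:** Let $n=\lceil1/\theta\rceil+1$ and $\eta=1/(12d\ln N)$, and let $\Lambda$ be as in Lemma 14. For large $N$,
$$\Lambda\le(2C_1\ln\ln N)^{d+n}=N^{o(1)}.$$
Choose a prime $p$ between $6n\Lambda/\varepsilon$ and $12n\Lambda/\varepsilon$. Then $p^{n-1}\ge N$ and $p\le N^{1/5+o(1)}$.

Condition on one of the points $g_y+tu_y$. A point with a different $y$ is uniform in $\mathbb{F}_p^n$. A point with the same $y$ and a different $t$ is uniform among the remaining $p^n-1$ points. In both cases the images under $\varphi$ agree with probability at most $2/N$. So all $p^2$ images are distinct, except with probability $p^4/N=o(1)$.

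By Lemmas 13 and 14, a fixed Bohr set $B$ satisfies
$$\Big|\frac1p\sum_y(B\circ\varphi)_y-U(B)\Big|\le\frac{4n\Lambda+1}{p}<\varepsilon$$
except with probability $2N^{-4d}$. There are at most $N^{3d}$ Bohr sets. So with probability $1-o(1)$ the set $A$ has $\varepsilon$-discrepancy on all of them. For large $N$, its size is $p^2\le\varepsilon^{-2}(\ln\ln N)^{3(d+n)}$, and $n\le2+1/\theta$. ■

For Part 2 we use Akavia's reduction from progressions to rank $2$ Bohr sets [Aka10]. An integral representation makes its loss linear in $\varepsilon$, where it is cubic in [Aka10].

**Proof of Theorem 2, Part 2:** Write $P=\{a+bx\mid x\in[0..M-1]\}$. By Part 1, there is a set $A\subseteq[0..M-1]$ of the claimed size with $\varepsilon/54$-discrepancy on all rank $2$ Bohr sets in $\mathbb{Z}_M$.

For a character $\chi$ of $\mathbb{Z}_N$, we have $\chi(a+bx)=\chi(a)e(\xi x)$ for some real $\xi$. Write $M\xi=h+\lambda$ with $h\in\mathbb{Z}$ and $\lambda\in[0,1)$. For $x\in[0..M-1]$,
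$$e(\xi x)=e(\{hx/M\})\cdot e(\lambda\{x/M\}).$$
For every $\lambda'\in[0,1]$ and $u\in[0,1)$,
$$e(\lambda'u)=1+2\pi i\lambda'\int_0^1e(\lambda'w)\,\mathbf{1}[u\ge w]\,dw.$$
Applying this to both factors writes $e(\xi x)$ as a complex mixture of rank $2$ Bohr sets in $\mathbb{Z}_M$. Its total absolute weight is at most $(1+2\pi)^2<54$. Hence $a+bA$ $\varepsilon$-approximates $P$. ■

### 5.2 Shifted Lines Fool Sandwiched Functions

**Proof of Lemma 13:** Fix $Q$. For any real function $H$ on $\mathbb{F}_p^n$,
$$H_y=\sum_{\gamma:\ \gamma\cdot u_y=0}\widehat H(\gamma)\,e(\gamma\cdot g_y/p).$$
Let $b_y(H)$ be the sum of $|\widehat H(\gamma)|$ over the nonzero $\gamma$ in this expression. For $\gamma\ne0$, the map $y\mapsto\gamma\cdot u_y$ is a nonzero polynomial of degree below $n$, so it has fewer than $n$ roots. Using Parseval's identity for the variances, we get
$$|H_y-\mathbb{E}H|\le b_y(H),\qquad\sum_yb_y(H)\le nL_1(\widehat H),\qquad\sum_y\mathrm{Var}\,H_y\le n\,\mathbb{E}H^2.\tag{8}$$

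Let $R=F-F^-$ and $Z_y=\min\{R_y,\eta\}$, so that
$$F_y=F^-_y+(R_y-Z_y)+Z_y.$$
We sum each of the three terms over $y$, and bound the distance of the sum from its expectation.

For the first term, (8) gives the bound $n\Lambda$.

For the second, we have $0\le R_y\le(F^+-F^-)_y\le\eta+b_y(F^+-F^-)$. So $\sum_y(R_y-Z_y)$ always lies in $[0,2n\Lambda]$, which gives the bound $2n\Lambda$.

For the third, the $Z_y$ are independent and lie in $[0,\eta]$. Truncation is $1$-Lipschitz, so it does not increase variance. Since $0\le R\le1$,
$$\sum_y\mathrm{Var}\,Z_y\le n\,\mathbb{E}R^2\le n\eta.$$
By Fact 2, the distance exceeds $n$ with probability at most $2e^{-n/(3\eta)}$.

The three bounds sum to at most $4n\Lambda$, and $\sum_yF_y$ has expectation $p\,\mathbb{E}F$. ■

### 5.3 Sandwiching Bohr Sets

We use the standard smoothing of an interval to a trapezoid.

**Proposition 15.** *Let $q\ge1$ be an integer, $0<\delta<1$ and $w=\lfloor\delta q/4\rfloor$. Let $J\subseteq\mathbb{Z}$ be an interval of at most $q$ integers, and let $\tau_J$ be its convolution with the uniform distribution on $[-w..w]$. For every real $\xi$,*
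$$\sum_{h=0}^{q-1}\Big|\frac1q\sum_{z\in\mathbb{Z}}\tau_J(z)\,e\big((\xi-h/q)z\big)\Big|=O(\ln(2/\delta)).$$

**Proof:** Let $a_h$ be $q$ times the distance from $\xi-h/q$ to the nearest integer. The $h$-th term is a product of two normalized geometric sums. The first is at most $\min\{1,1/(2a_h)\}$. Since $2w+1\ge\delta q/4$, the second is at most $\min\{1,2/(\delta a_h)\}$. So the term is at most $\min\{1,\,1/a_h,\,1/(\delta a_h^2)\}$. Each interval $[i,i+1)$ contains $a_h$ for at most two values of $h$. Summing over $i$ gives the bound. ■

**Proof of Lemma 14:** We may assume that $B$ is nonempty. We first sandwich $B$ in $\mathbb{Z}_N$.

Consider one constraint of $B$, whose multiplier $\alpha$ has order $q$. The map $x\mapsto q\{\alpha x/N\}$ is a homomorphism onto $\mathbb{Z}_q$. The constraint is the preimage of an interval $J\subseteq[0..q-1]$.

Take $\delta=\eta/(4d)$ in Proposition 15. Let $J^+$ and $J^-$ be $J$ extended and shortened, respectively, by $w$ at both ends. Let $f^\pm$ be the periodization of $\tau_{J^\pm}$ modulo $q$, except that $f^+=1$ if $|J^+|>q$. Then
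$$0\le f^-\le J\le f^+\le1,\qquad\mathbb{E}(f^+-f^-)\le4w/q\le\delta,\qquad L_1(\widehat{f^\pm})=O(\ln(2/\delta)).$$
Pulling back to $\mathbb{Z}_N$ preserves these properties. Multiplying over the $d$ constraints gives $0\le P^-\le B\le P^+\le1$ with
$$U(P^+-P^-)\le\eta/4,\qquad L_1(\widehat{P^\pm})\le O(\ln(2d/\eta))^d.$$

We now pass to $\mathbb{F}_p^n$. Use Proposition 15 with $q=p$, $\delta=\eta/(2n)$ and $J=[w..p-1-w]$. The trapezoid $\tau_J$ is supported in $[0..p-1]$ and has mean at least $1-\delta$ there. Let $\omega(z)=\prod_j\tau_J(z_j)$, so that $0\le\omega\le1$ and $\mathbb{E}\omega\ge1-\eta/2$.

For any character $\chi$ of $\mathbb{Z}_N$, we have $\chi(\varphi(z))=\prod_je(\xi_jz_j)$ for some reals $\xi_j$. By Proposition 15, the Fourier transform of $\omega\cdot(\chi\circ\varphi)$ on $\mathbb{F}_p^n$ has $L_1$ norm at most $O(\ln(2n/\eta))^n$. Define
$$F^-=\omega\cdot(P^-\circ\varphi),\qquad F^+=\omega\cdot(P^+\circ\varphi)+1-\omega.$$
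Then $0\le F^-\le B\circ\varphi\le F^+\le1$. Expanding $P^\pm$ in characters gives $L_1(\widehat{F^\pm})\le\Lambda$ for a suitable $C_1$. Finally,
$$\mathbb{E}(F^+-F^-)\le2\,U(P^+-P^-)+\eta/2\le\eta.\qquad■$$

## 6 Conclusions

For small $\varepsilon$, $N\ge(d/\varepsilon)^{200}$, and rank at least a fixed power of $\ln(1/\varepsilon)$, the optimal size of a set fooling all Bohr sets is $\Theta(d\ln N/\varepsilon^2)$. In this range, an explicit construction meeting the target of [Aka10] would be optimal. For constant rank and $\varepsilon=N^{-\theta}$ with small fixed $\theta$, the factor $\ln N$ in the target can be replaced by a power of $\ln\ln N$.

**Open questions.** We do not construct explicit sets matching (1), and that problem remains open. For constant rank and $\varepsilon=N^{-o(1)}$, our bounds still leave a gap of $\ln(1/\varepsilon)$. Finally, we do not know the least rank from which random sets are optimal up to a constant factor.
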